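# To divide or to take differences: A Short Proof of Expressiveness for Denoising Diffusion Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Denoising diffusion models generate samples by running an SDE whose drift contains a neural approximation of the score. Reu, Vargas, Kerekes and Bronstein showed that a network of polynomial size achieves Kullback–Leibler error $\epsilon$ whenever the density of the target relative to the Gaussian is regular, bounded below, and approximable by networks. Their proof uses covering numbers, an entropy integral, concentration of empirical processes, and subnetworks for differentiation, division and multiplication. We give a proof that uses none of these. We write the logarithm of the Ornstein–Uhlenbeck semigroup as a minimum over two scalar parameters, restrict the minimum to a grid, and take finite differences. The only sampling estimate needed is the variance of an average. The theorem follows in full, on any time horizon and under fewer assumptions.

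## 1 Introduction

Consider a target distribution on $\mathbb R^d$ written as
$$\pi(\mathrm dx)=f(x)\,\gamma(\mathrm dx),\qquad \gamma=\mathcal N(0,I).$$
A denoising diffusion model [Song et al., 2021] moves $\pi$ towards $\gamma$ with an Ornstein–Uhlenbeck (OU) process. It then simulates the time reversal, with a neural network in place of the unknown score. How large must this network be?

Reu et al. [2024, Proposition 3.1] show that polynomial size suffices if $f$ and $\nabla f$ are Lipschitz, $f$ is bounded below, and $f$ and $\nabla f$ have efficient network approximations. They adapt the argument of Tzen and Raginsky [2019] for the Föllmer drift. That argument treats the drift as a quotient $\nabla\phi_t/\phi_t$ and approximates its numerator and denominator uniformly. We instead approximate the single scalar function $\ln\phi_t$, and only in expectation at each point.

This paper contributes the following:

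- An explicit network for $\ln\phi_t$, in which one finite minimum handles both the logarithm and the dependence on time (Section 3.3).
- A short proof of the theorem of Reu et al. that uses no lemma from their paper or from Tzen and Raginsky's (Proposition 3.1).
- The removal of their hypotheses on approximating $\nabla f$ and on the universality of the activation $\sigma$. Neurons with activation $\sigma'$ are no longer needed.

The two papers above are the closest to ours, and we know of no other proof of the theorem. From them we keep the Monte Carlo average of copies of a network for $f$, the elementary bounds on the drift, the clipping of the output, and the use of Girsanov's theorem. Selecting a good realization of a random network is Maurey's method [Pisier, 1981; Barron, 1993]. Grohs et al. [2018] applied it to solutions of Kolmogorov equations, and Hornung et al. [2020] did so in space-time. Pointwise variance bounds for the Monte Carlo Föllmer drift, without networks, appear in Huang et al. [2021] and Jiao et al. [2021]. Cole and Lu [2024] approximate the OU score in $L^2$ at a fixed time, as a quotient and under different assumptions.

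Our minimum combines the tangent-line bound for the logarithm with the Lipschitz extension formula of McShane [1934]. Envelopes of both kinds have been used to build ReLU networks [Hanin, 2017; Beck et al., 2019]. What we add is their use together with finite differences, which avoids the quotient altogether.

## 2 Background – Denoising Diffusions and the OU Semigroup

### 2.1 Noising process and OU semigroup

We use the normalization in which Reu et al. state their theorem. The noising process is
$$\mathrm dx_t=-x_t\,\mathrm dt+\sqrt2\,\mathrm dB_t,\qquad x_0\sim\pi,$$
and $p_t$ denotes the law of $x_t$. The OU semigroup applied to $f$ is
$$\phi_t(x)=U_tf(x)=\mathbb E_{Z\sim\gamma}\,f\big(e^{-t}x+\sqrt{1-e^{-2t}}\,Z\big). \tag{1}$$

We need two textbook facts [Bakry et al., 2014, Section 2.7.1]. First, $U_t$ is self-adjoint on $L^2(\gamma)$, so $p_t=\phi_t\gamma$. Second, for Lipschitz $f$ the function $\phi$ is continuous for $t\ge0$, and for $t>0$ it is smooth and solves
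$$\partial_t\phi_t=\Delta\phi_t-x\cdot\nabla\phi_t. \tag{2}$$

### 2.2 Value function and sampler

Up to sign, $\ln\phi_t$ is the value function of the associated control problem [Vargas et al., 2023]. Put
$$v(x,t)=\nabla\ln\phi_t(x),$$
so that the score of $p_t$ is $v(x,t)-x$. A bounded measurable approximation $\hat v$ of $v$ defines the sampler
$$\mathrm d\hat x_t=-\big(\hat x_t-2\hat v(\hat x_t,T-t)\big)\,\mathrm dt+\sqrt2\,\mathrm dW_t,\qquad t\in[0,T]. \tag{3}$$

## 3 Expressiveness and Regularity Results

We assume that $f$ and $\nabla f$ are $L$-Lipschitz, that $f\ge c$, and that $f$ can be approximated on balls by networks of polynomial size with activation $\sigma$. Appendix A states these assumptions formally.

**Proposition 3.1.** *Let Assumptions A.1 and A.2 hold, and let $\epsilon,T>0$. There is a bounded neural net $\hat v:\mathbb R^d\times[0,T]\to\mathbb R^d$, with activations in $\{\sigma,\mathrm{ReLU}\}$ and size polynomial in $1/\epsilon,d,L,1/c,T$, such that*
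$$\mathcal L(\hat v):=\int_0^T\!\!\int\|\hat v(x,t)-v(x,t)\|^2\,p_t(\mathrm dx)\,\mathrm dt\le T\epsilon .$$
*The solution of (3) with $\hat x_0\sim p_T$ satisfies $\mathrm{KL}(\pi\,\|\,\mathrm{Law}(\hat x_T))\le T\epsilon$.*

The case $T=1$ gives Proposition 3.1 of Reu et al. Their Remark 3.2 follows as well, with no logarithmic Sobolev assumption on $\pi$.

**Remark 3.2.** If instead $\hat x_0\sim\gamma$, the same network gives
$$\mathrm{KL}(\pi\,\|\,\mathrm{Law}(\hat x_T))\le e^{-2T}\,\mathrm{KL}(\pi\|\gamma)+T\epsilon .$$

Replacing $L$ by $\max\{L,1\}$, we assume from now on that $L\ge1$. We write $K=L/c\ge L$.

### 3.1 Prior Work – The Score as a Quotient

The earlier proof finds sample points for which the empirical versions of $\phi_t$ and $\nabla\phi_t$ are accurate on a whole ball and at all times. It then builds a network for their quotient. The table shows what replaces each step.

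| Task | Earlier proof | This proof |
|---|---|---|
| Monte Carlo error | Covering numbers in an adapted metric, an entropy integral and concentration of suprema, for $f$ and each $\partial_if$ | One variance bound, for $f$ only |
| Gradient | Approximability of $\nabla f$ and a backpropagation network | A finite difference |
| Division by $\phi_t$ | Approximate reciprocal and product networks | A finite minimum |
| Dependence on $t$ | Requires computing the non-affine map $(x,t)\mapsto e^{-t}x+\sqrt{1-e^{-2t}}z$, a step left implicit | The same minimum |
| Large $x$ | A maximal inequality for the diffusion | The first moment of $p_t$ |

### 3.2 Regularity Properties and Time Reversal

The first two lemmas are standard. We prove them in Appendix B for completeness.

**Lemma 3.3.** *For all $x\in\mathbb R^d$ and $t\ge0$:*

*(a) $c\le\phi_t(x)\le L(\|x\|+2d)$, and $t\mapsto\phi_t(x)$ is $L(\|x\|+2d)$-Lipschitz;*

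*(b) $\|v(x,t)\|\le K$, and $v(\cdot,t)$ is $2K^2$-Lipschitz;*

*(c) $\int(1+\|y\|)\,p_t(\mathrm dy)\le4Ld^2$.*

**Lemma 3.4.** *Let $\hat v$ be bounded and measurable, and start (3) from $q\in\{p_T,\gamma\}$. Then*
$$\mathrm{KL}(\pi\,\|\,\mathrm{Law}(\hat x_T))\le \mathrm{KL}(p_T\|q)+\mathcal L(\hat v).$$

### 3.3 The Value Function as a Finite Minimum

The construction has one free parameter, a step size $h\in(0,1]$. Set
$$R=2/h,\qquad \delta=ch^2/10,\qquad M=L(R+2d).$$
For $\|x\|\le R$, Lemma 3.3(a) says that $t\mapsto\phi_t(x)$ is $M$-Lipschitz with values in $[c,M]$. A Lipschitz function is the minimum of the cones above its graph, and the logarithm is the minimum of its tangent lines. Hence, for $t\in[0,T]$,
$$\ln\phi_t(x)=\min_{s\in[0,T],\ a\in[c,M]}\Big\{\ln a-1+\frac{\phi_s(x)+M|t-s|}{a}\Big\}.$$

For fixed $s$ and $a$, the expression in braces is affine in $\phi_s(x)$ and $|t-s|$, so a network can form it exactly from these two quantities. We therefore restrict $s$ and $a$ to the one-dimensional grids
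$$S=\{0,\ \delta/M,\ 2\delta/M,\dots\}\cap[0,T],\qquad A=\{c,\ c+\delta,\ c+2\delta,\dots\}\cap[c,M+\delta].$$
Given any real functions $(\hat\phi_s)_{s\in S}$, define
$$\hat V(x,t)=\min_{s\in S,\ a\in A}\Big\{\ln a-1+\frac{\hat\phi_s(x)+M|t-s|}{a}\Big\}. \tag{4}$$

**Lemma 3.5.** *For $\|x\|\le R$ and $t\in[0,T]$,*
$$|\hat V(x,t)-\ln\phi_t(x)|\le\frac1c\Big(3\delta+\max_{s\in S}|\hat\phi_s(x)-\phi_s(x)|\Big).$$

### 3.4 Score Estimation Results

Let $N=\lceil4dL^2|S|^2/\delta^2\rceil$. Let $\hat f$ be a network that is within $\delta$ of $f$ on the ball of radius $R+\sqrt{2Nd}$. Draw $Z_1,\dots,Z_N$ independently from $\gamma$, and write $\mathbf E$ for expectation conditional on the event
$$\Omega_0=\Big\{\textstyle\sum_n\|Z_n\|^2\le2Nd\Big\}.$$
In (4) we take
$$\hat\phi_s(x)=\frac1N\sum_{n=1}^N\hat f\big(e^{-s}x+\sqrt{1-e^{-2s}}\,Z_n\big),\qquad s\in S. \tag{5}$$

**Lemma 3.6.** *For each fixed $x$ with $\|x\|\le R$, we have $\mathbf E\max_{s\in S}|\hat\phi_s(x)-\phi_s(x)|\le2\delta$.*

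Let $e_1,\dots,e_d$ be the standard basis, and let $\operatorname{clip}$ be the projection of $\mathbb R$ onto $[-K,K]$. Our network is
$$\hat v_i(x,t)=\operatorname{clip}\Big(\frac{\hat V(x+he_i,t)-\hat V(x,t)}{h}\Big),\qquad i=1,\dots,d. \tag{6}$$

**Corollary 3.7.** *For every $x\in\mathbb R^d$ and $t\in[0,T]$,*
$$\mathbf E\|\hat v(x,t)-v(x,t)\|^2\le4dK^3h\,(1+\|x\|).$$

Integrating this bound and fixing a good realization of the $Z_n$ gives Proposition 3.1. The proofs are in Appendix C.

Reu et al. also obtain a uniform approximation of $v$ on balls as an intermediate step. Our proof does not need it, but Appendix D shows that the same construction provides it.

## 4 Conclusion

Equations (4)–(6) describe a network that attains the sampling guarantee of Reu et al. Two observations keep its analysis short. Girsanov's theorem asks only for an integrated error, so a variance bound at each point is enough. Also, $\ln\phi_t$ has a Lipschitz gradient, so its values determine the score to the required accuracy. Like the original theorem, ours asserts polynomial size, and we have not tried to optimize the degree.

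## Appendix A: Assumptions

Networks are feedforward. Each neuron applies its activation to an affine function of the previous layer, and the outputs are affine functions of the last layer. The size of a network is its number of nodes. We fix a continuous activation $\sigma:\mathbb R\to\mathbb R$.

**Assumption A.1.** The density $f=\mathrm d\pi/\mathrm d\gamma$ is differentiable, $f$ and $\nabla f$ are $L$-Lipschitz, and $f\ge c$ for some $c\in(0,1]$.

**Assumption A.2.** For all $r,\eta>0$, some network $\hat f$ with activation $\sigma$ and size at most $\mathrm{poly}(1/\eta,d,L,r)$ satisfies $|\hat f(x)-f(x)|\le\eta$ whenever $\|x\|\le r$.

These are Assumption B.2 and the first half of Assumption B.4 of Reu et al.

## Appendix B: Regularity Results

**Proof of Lemma 3.3.** Differentiating (1) gives $\nabla\phi_t=e^{-t}U_t\nabla f$. So $\phi_t$ and $\nabla\phi_t$ are $L$-Lipschitz. Clearly $\phi_t\ge c$.

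(a) Since $\int\phi_t\,\mathrm d\gamma=1$, we have
$$\phi_t(x)\le1+L\,\mathbb E\|x-Z\|\le L(\|x\|+2d).$$
By (2), $|\partial_t\phi_t(x)|\le Ld+L\|x\|$ for $t>0$. The Lipschitz bound extends to $t=0$ by continuity.

(b) The field $v=\nabla\phi_t/\phi_t$ has norm at most $L/c$ and Lipschitz constant at most $L/c+L^2/c^2\le2K^2$.

(c) By (a), $\int\|y\|\,p_t(\mathrm dy)=\mathbb E\big[\|Z\|\phi_t(Z)\big]\le L(d+2d^{3/2})\le3Ld^2$. ∎

**Proof of Lemma 3.4.** Let $\mathcal P^{\rm ref}$ be the path law of the stationary process $\mathrm dy_t=-y_t\,\mathrm dt+\sqrt2\,\mathrm dW_t$, $y_0\sim\gamma$. For a bounded measurable field $u$, write $u_t=u(y_t,T-t)$.

We use Girsanov's theorem in the following form [Karatzas and Shreve, 1991, Sections 3.5 and 5.3]. Equation (3), with field $u$ and initial law $\rho\gamma$, has a weak solution that is unique in law. Its path law has density
$$\rho(y_0)\exp\Big(\sqrt2\int_0^Tu_t\cdot\mathrm dW_t-\int_0^T\|u_t\|^2\,\mathrm dt\Big) \tag{7}$$
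with respect to $\mathcal P^{\rm ref}$, and under this law $W_t-\sqrt2\int_0^tu_s\,\mathrm ds$ is a Brownian motion.

Let $\mathcal P$ be this path law for $(u,\rho)=(v,\phi_T)$, and let $\tilde W$ be the corresponding Brownian motion. By (2) and Itô's formula,
$$\mathrm d\ln\phi_{T-t}(y_t)=\sqrt2\,v_t\cdot\mathrm dW_t-\|v_t\|^2\,\mathrm dt\qquad(t<T).$$
Integrating and letting $t\uparrow T$ shows that the density (7) of $\mathcal P$ equals $f(y_T)$. Since $\mathbb E_{\mathcal P^{\rm ref}}[f(y_T)\mid y_t]=\phi_{T-t}(y_t)$, we have $y_t\sim p_{T-t}$ under $\mathcal P$. In particular $y_T\sim\pi$.

Let $\mathcal Q$ be the path law of $\hat x$. Dividing the two densities (7) gives
$$\ln\frac{\mathrm d\mathcal P}{\mathrm d\mathcal Q}=\ln\frac{\mathrm dp_T}{\mathrm dq}(y_0)+\sqrt2\int_0^T(v_t-\hat v_t)\cdot\mathrm d\tilde W_t+\int_0^T\|v_t-\hat v_t\|^2\,\mathrm dt .$$
The stochastic integral has a bounded integrand, so its mean under $\mathcal P$ is zero. Thus $\mathrm{KL}(\mathcal P\|\mathcal Q)=\mathrm{KL}(p_T\|q)+\mathcal L(\hat v)$. Passing to the marginals at time $T$ cannot increase the divergence. ∎

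## Appendix C: Neural Network Approximation

**Proof of Lemma 3.5.** Every $a\in A$ is at least $c$. Replacing each $\hat\phi_s$ by $\phi_s$ therefore changes (4) by at most $\max_s|\hat\phi_s(x)-\phi_s(x)|/c$. So we may assume $\hat\phi_s=\phi_s$. Put $b=\phi_t(x)\in[c,M]$.

For every $s$ we have $\phi_s(x)+M|t-s|\ge b$. Hence every term in (4) is at least $\ln a-1+b/a\ge\ln b$.

Conversely, choose $s\in S$ with $M|t-s|\le\delta$, and $a\in A$ with $b\le a\le b+\delta$. Then $\phi_s(x)+M|t-s|\le b+2\delta\le a+2\delta$. The corresponding term is at most $\ln a+2\delta/a\le\ln b+3\delta/c$. ∎

**Proof of Lemma 3.6.** Let
$$G_s(x)=\frac1N\sum_{n=1}^Nf\big(e^{-s}x+\sqrt{1-e^{-2s}}\,Z_n\big)-\phi_s(x).$$
Before conditioning, the summands are independent with mean $\phi_s(x)$. The $n$th is within $L\|Z_n\|$ of the constant $f(e^{-s}x)$, so its variance is at most $L^2d$. Therefore
$$\mathbb E\max_{s\in S}|G_s(x)|\le\sum_{s\in S}\mathbb E|G_s(x)|\le|S|\,L\sqrt{d/N}\le\delta/2 .$$
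Markov's inequality gives $\mathbb P(\Omega_0)\ge1/2$, so conditioning on $\Omega_0$ at most doubles this expectation. On $\Omega_0$ every argument of $f$ has norm at most $R+\sqrt{2Nd}$, so replacing $f$ by $\hat f$ adds at most $\delta$. ∎

**Proof of Corollary 3.7.** Both $\hat v_i$ and $v_i$ lie in $[-K,K]$. If $\|x\|>1/h$, this already gives $\|\hat v-v\|^2\le4dK^2\le4dK^3h\|x\|$.

Suppose $\|x\|\le1/h$. The points $x$ and $x+he_i$ have norm at most $R$. At each of them, Lemmas 3.5 and 3.6 give
$$\mathbf E|\hat V-\ln\phi_t|\le5\delta/c=h^2/2 .$$
By Lemma 3.3(b),
$$\Big|\frac{\ln\phi_t(x+he_i)-\ln\phi_t(x)}h-v_i(x,t)\Big|\le\frac1h\int_0^h2K^2r\,\mathrm dr=K^2h .$$
Clipping cannot increase the distance to $v_i$, so
$$\mathbf E|\hat v_i-v_i|\le h+K^2h\le2K^2h. \tag{8}$$
Now use $|\hat v_i-v_i|^2\le2K|\hat v_i-v_i|$ and sum over $i$. ∎

**Proof of Proposition 3.1.** Take $h=\min\{1,\ \epsilon/(16d^3K^4)\}$. By Tonelli's theorem, Corollary 3.7 and Lemma 3.3(c),
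$$\mathbf E\,\mathcal L(\hat v)\le T\cdot4dK^3h\cdot4Ld^2\le T\epsilon .$$
Fix a realization of $Z_1,\dots,Z_N$ with $\mathcal L(\hat v)\le T\epsilon$. Lemma 3.4 with $q=p_T$ gives the bound on the divergence.

It remains to count neurons. For fixed $s$ and $n$, the argument of $\hat f$ in (5) is affine in $x$. So (4)–(6) consist of $(d+1)|S|N$ copies of $\hat f$, affine maps, and $O(d|S||A|)$ absolute values, pairwise minima and clippings. Writing $y_+=\mathrm{ReLU}(y)$, these last operations are computed exactly by
$$|y|=y_++(-y)_+,\qquad \min\{y,z\}=y-(y-z)_+,\qquad \operatorname{clip}(y)=(y+K)_+-(y-K)_+-K .$$
The identity $y=y_+-(-y)_+$ carries a value across a layer. Arranging the computation in layers therefore at most squares the size, up to a constant factor.

Finally, $|S|\le1+TM/\delta$ and $|A|\le2+M/\delta$. Thus $R$, $1/\delta$, $M$, $|S|$, $|A|$ and $N$ are all polynomially bounded in $1/\epsilon,d,L,1/c,T$. By Assumption A.2, so is the size of $\hat f$. ∎

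**Proof of Remark 3.2.** Apply Lemma 3.4 with $q=\gamma$. Then use the decay of entropy along the OU process, $\mathrm{KL}(p_T\|\gamma)\le e^{-2T}\mathrm{KL}(\pi\|\gamma)$, which holds for every initial law [Bakry et al., 2014, Theorem 5.2.1 and Proposition 5.5.1]. ∎

## Appendix D: Uniform Approximation

This appendix is not used above. It recovers the uniform approximation in Corollary E.2 of Reu et al.

**Corollary D.1.** *Let Assumptions A.1 and A.2 hold, and let $r,\eta,T>0$. Some network of the form (4)–(6), of size polynomial in $1/\eta,r,d,L,1/c,T$, satisfies $\|\hat v(x,t)-v(x,t)\|\le\eta$ for all $\|x\|\le r$ and $t\in[0,T]$.*

**Proof.** Take $h=\min\{1,\ 1/r,\ \eta/(2\sqrt dK^2)\}$. By comparison of volumes, the ball of radius $R$ has a $\delta/(4L)$-net with $m\le(1+8LR/\delta)^d$ points. Use $N=\lceil8L^2\delta^{-2}\ln(8m|S|)\rceil$ in Section 3.4. This $N$ is polynomially bounded, so the size count in Appendix C applies.

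A $\Lambda$-Lipschitz function $F$ of a standard Gaussian vector satisfies $\mathbb P(|F-\mathbb EF|>u)\le2e^{-u^2/(2\Lambda^2)}$ [Boucheron et al., 2013, Theorem 5.6]. Each $G_s(x)$ is a centered, $L/\sqrt N$-Lipschitz function of $(Z_1,\dots,Z_N)$. By a union bound, with probability at least $3/4$ we have $|G_s(x)|\le\delta/2$ for all $s\in S$ and all $x$ in the net. Since $\mathbb P(\Omega_0)\ge1/2$, we can fix such a realization in $\Omega_0$.

Each $G_s$ is $2L$-Lipschitz in $x$. Hence $|G_s|\le\delta$, and so $|\hat\phi_s-\phi_s|\le2\delta$, on the whole ball of radius $R$. The derivation of (8) now holds without expectations. It gives $\|\hat v-v\|\le2\sqrt dK^2h\le\eta$ for all $\|x\|\le1/h$ and $t\in[0,T]$. ∎
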